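# Sparse System Identification under Arbitrary Feedback: A Square-Root Law for the Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many observations are needed to identify a sparse ARX system in closed loop when nothing is known about the controller. The system has $d$ nonzero coefficients among $p$ output lags and $p$ input lags. Its input is an arbitrary causal feedback plus a dither. No excitation condition is assumed, only a bound $P$ on the observed average power. First, we show that $O(p)+e^{O(\sqrt{d\log P}+\log P)}\beta^{-2}\log p$ observations suffice to estimate the parameters to accuracy $\beta$. They also suffice to find the zero set when the nonzero coefficients have magnitude at least $\beta$. Second, for $\log P\le d$ the exponent has the optimal order for all estimators, even under known linear time-invariant feedback. Third, a polynomial-time algorithm attains this exponent up to logarithmic factors, whereas LASSO can require $e^{\Omega(d)}$ observations. Finally, the results are applied to adaptive control with diminishing excitation.

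## I. Introduction

Sparse models are most useful when there are many candidate parameters, as in systems with long and unknown delays. Data from such systems are often collected under feedback. Since feedback is designed to make the signals insensitive to the plant, it is not clear that sparsity still removes the dependence on the dimension.

Zhao, Yin and Bai [1] proved that a weighted LASSO recovers the zero set of a stochastic system under general feedback, given a growth condition on the extreme eigenvalues of the information matrix. Later work, such as [2], weakened this condition in the spirit of Lai and Wei [3]. Excitation can be derived from a dither [4], [5], and for the self-tuning regulator it arises without one [6]. These results are asymptotic and hold in fixed dimension. Finite-sample results for sparse dynamic models [7], [8], [9, Sec. 6.1] allow high dimension. They concern linear dynamics, and their constants involve a lower bound on a spectral density or a covariance matrix. It is also known that some linear systems need exponentially many samples in their order [10].

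The conditioning constants in these results are set by the controller. As we show, a linear controller with bounded power can reduce the smallest eigenvalue of the normalized information matrix to $e^{-c\sqrt p}$, even for a plant with one nonzero coefficient. We therefore ask how well a controller can hide a *sparse* plant. To our knowledge this has not been determined before.

The contributions are as follows.

First, we prove that no controller can suppress the excitation of sparse directions by more than a factor $e^{O(\sqrt d)}$ at fixed power. The bound does not depend on $p$. The controller may be nonlinear, time-varying, randomized, and aware of the true parameter. Set and parameter convergence follow (Theorem 1).

Second, we construct linear feedback loops in which every estimator pays a factor $e^{\Omega(\sqrt d)}$. The dependence on the power also matches (Theorem 2).

Third, we give a polynomial-time algorithm that attains the exponent up to logarithmic factors (Theorem 3). For LASSO the exponent has order $d$ (Proposition 1).

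The proofs draw on several earlier ideas. Our Lemma 3 is a finite-sample, uniform form of Bode's sensitivity integral; see [11] for information-theoretic forms. We combine it with Nazarov's version of Turán's lemma [12], which was applied to Szegő's prediction problem in [13]. The lower bounds use spectrally concentrated windows, as in [14]. The limitation of LASSO is related to the uncertainty principle of Donoho and Stark [15]. The efficient algorithm uses Maurey's sampling argument [16] and iterative hard thresholding [17]. Kelner et al. [18] also grow a candidate set from the poorly excited eigenspace, under the assumption that this space has small dimension. Here its dimension may be proportional to $p$.

Section II gives the problem and the algorithms. Section III contains the main results and a comparison with earlier methods. Section IV treats diminishing excitation, and Section V concludes.

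*Notation.* The Euclidean norm is $\|\cdot\|$, the number of nonzero entries is $\|\cdot\|_0$, and $\|v\|_\Sigma^2=v^T\Sigma v$. The vector $v_D$ agrees with $v$ on $D$ and vanishes elsewhere, and $e_j$ is a coordinate vector. Normalized Lebesgue measure on the circle $[-\pi,\pi)$ is $\mu$. For a function on the circle, $\|\cdot\|_\infty$ is the essential supremum. The letters $c,C$ denote positive absolute constants, and $\delta\in(0,1)$.

## II. Problem Formulation and Sparse Identification Algorithms

Consider the system
$$
y_{k+1}=\theta^T\varphi_k+w_{k+1},\qquad u_k=u_k^0+w_k', \tag{1}
$$
$$
\varphi_k=[y_k,\dots,y_{k+1-p},u_k,\dots,u_{k+1-p}]^T\in\mathbb R^{2p}.
$$
Here $w_k$ is the noise, $u_k^0$ is the feedback and $w_k'$ is the dither. Let $\mathcal F_0\subset\mathcal G_1\subset\mathcal F_1\subset\mathcal G_2\subset\cdots$ be $\sigma$-algebras. Signals at times $k\le0$ are $\mathcal F_0$-measurable. For $k\ge1$, the variables $w_k$ and $u_k^0$ are $\mathcal G_k$-measurable, and $w_k'$ is $\mathcal F_k$-measurable. Nothing else is required of $u_k^0$.

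The problem is to estimate $\theta$ and its support $S=\{j:\theta(j)\ne0\}$ from $y_1,\dots,y_{N+1}$ and $u_1,\dots,u_N$. Define
$$
J(\vartheta)=\sum_{k=p}^N(y_{k+1}-\vartheta^T\varphi_k)^2,\qquad \Sigma=\frac1N\sum_{k=p}^N\varphi_k\varphi_k^T .
$$
The first algorithm is classical best subset selection. It uses a sparsity bound $d$ and a level $\beta>0$.

**Algorithm 1.** Let $\hat\theta$ minimize $J(\vartheta)$ subject to $\|\vartheta\|_0\le d$. Put $\hat S=\{j:|\hat\theta(j)|>\beta/2\}$.

The second algorithm avoids the exhaustive search. It also uses a bound $B\ge\beta$ on $\|\theta\|_1$, and parameters $t>0$ and $m\in\mathbb N$ specified in Theorem 3. Put
$$
R=B/\beta,\qquad \ell=\lceil\log_2(dR)\rceil+2 .
$$

**Algorithm 2.**

*Step 1.* Let $\tilde\theta$ minimize $J(\vartheta)$ subject to $\|\vartheta\|_1\le B$. Compute
$$
K=t(\Sigma+tI)^{-1},\qquad G=I-K,\qquad \zeta=G\tilde\theta,\qquad U_0=\{j:|\zeta(j)|\ge\beta/4\}.
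$$
Call two indices $i,j\in\{1,\dots,2p\}$, possibly equal, *neighbors* if $|K_{ij}|\ge1/(4R)$. Let $\mathcal B(X,r)$ be the set of indices within graph distance $r$ of a set $X$. Define an auxiliary row $K_{0j}=\zeta(j)/B$, which is not part of the matrix $K$.

*Step 2.* Run $N$ independent trials, each consisting of the following three parts.

(a) Start from $U=\mathcal B(U_0,\ell)$ and repeat the following $32m$ times. Draw $i$ uniformly from $U\cup\{0\}$. Draw $n\in\{1,\dots,2p\}$ with probability proportional to $n^{-2}$. Let $j$ index the $n$th largest of $|K_{i1}|,\dots,|K_{i,2p}|$, with ties broken by index. Add $\mathcal B(\{j\},2\ell)$ to $U$.

(b) Put $\vartheta_0=0$. For $i=0,\dots,\ell-1$, let $\psi_i$ be the average of $512m$ independent uniform draws from $\{\pm\sqrt{2d}\,B2^{-i}e_j:j\in U\}$. Obtain $\vartheta_{i+1}$ from $(\zeta+K(\vartheta_i+\psi_i))_U$ by keeping its $d$ entries of largest magnitude.

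(c) Minimize $J$ over the vectors supported in the support of $\vartheta_\ell$.

*Step 3.* Let $\hat\theta$ be the result of (c) with the smallest value of $J$ over all trials. Put $\hat S=\{j:|\hat\theta(j)|>\beta/2\}$.

**Remark 1.** Algorithm 2 requires one convex quadratic program and a number of arithmetic operations polynomial in $N,p,m,\ell$. The data reveal $G\theta$, and the feedback hides $K\theta$. Parts (a) and (b) guess a short description of the hidden component.

We use the following assumptions.

- **A1)** $\mathbb E[e^{sw_{k}}\mid\mathcal F_{k-1}]\le e^{s^2/2}$ for all real $s$ and $1\le k\le N+1$.
- **A2)** There are $\sigma,\rho\in(0,1]$ such that, for $1\le k\le N$,
$$
\mathbb P\{|w_k-Z|\ge\sigma\mid\mathcal F_{k-1}\}\ge\rho,\qquad \mathbb P\{|w_k'-Z'|\ge\sigma\mid\mathcal G_k\}\ge\rho
$$
whenever $Z$ is $\mathcal F_{k-1}$-measurable and $Z'$ is $\mathcal G_k$-measurable.
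- **A3)** $\|\theta\|_0\le d$, where $1\le d\le2p$.
- **A4)** $|\theta(j)|\ge\beta$ for all $j\in S$, where $0<\beta\le1$.

For $P\ge4$, define
$$
\mathcal E=\Big\{\sum_{k=1}^N(y_k^2+u_k^2)\le PN\Big\},\qquad h=\frac8\rho\log\Big(1+\frac P{\sigma^2}\Big). \tag{2}
$$

**Remark 2.** The constant in A1) is a choice of units. Any nondegenerate i.i.d. noise and dither, independent of the past, satisfy A2), including binary ones. The dither need not be recorded. It cannot be omitted, since static output feedback would then make two regressors proportional. The event $\mathcal E$ can be checked from the data. We assume no stationarity, mixing, open-loop stability, minimum phase or coprimeness condition.

## III. Theoretical Properties of the Sparse Identification Algorithms

### A. Set and Parameter Convergence without an Excitation Condition

**Theorem 1.** *Assume A1)–A3) and put $\Gamma=\sqrt{dh}+h$. There is an absolute constant $C$ with the following property. If*
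$$
N\ge\max\{2p,\ e^{C\Gamma}\log(4p/\delta)\},
$$
*then the statements below hold on $\mathcal E$, outside an event of probability at most $2\delta$.*

*(i) $v^T\Sigma v\ge e^{-C\Gamma}\|v\|^2$ for every $v$ with $\|v\|_0\le2d$.*

*(ii) Every $\hat\theta$ with $\|\hat\theta\|_0\le d$ and $J(\hat\theta)\le J(\theta)$, and in particular the output of Algorithm 1, satisfies*
$$
\|\hat\theta-\theta\|^2\le e^{C\Gamma}\,\frac{\log(4p/\delta)}N. \tag{3}
$$

*(iii) If also A4) holds and $N>4\beta^{-2}e^{C\Gamma}\log(4p/\delta)$, then $\hat S=S$ for every such $\hat\theta$.*

A requirement $N\gtrsim p$ is unavoidable. For a system started from rest, a coefficient at lag $p$ has no effect before time $p$.

We first recall two known results.

**Lemma 1** (Szegő; see [19]). *The $n\times n$ Toeplitz matrix with a positive continuous symbol $F$ has determinant at least $\exp(n\int\log F\,d\mu)$.*

**Lemma 2** (Nazarov [12]; see also [13, Theorem 10]). *There is an absolute constant $A\ge1$ with the following property. If $Q$ is a trigonometric polynomial with at most $s$ nonzero terms, at arbitrary integer frequencies, and $\mu(E)\le2/3$, then*
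$$
\int|Q|^2d\mu\le e^{As\mu(E)}\int_{E^c}|Q|^2d\mu .
$$

For $v\in\mathbb R^{2p}$ define
$$
W_v(\omega)=\Big|\sum_{j=1}^pv(j)e^{\mathrm ij\omega}\Big|^2+\Big|\sum_{j=1}^pv(p+j)e^{\mathrm ij\omega}\Big|^2 .
$$
Then $\int W_v\,d\mu=\|v\|^2$. Applying Lemma 2 to both terms gives
$$
\|v\|^2\le e^{As\mu(E)}\int_{E^c}W_v\,d\mu\qquad\text{if }\|v\|_0\le s\text{ and }\mu(E)\le\tfrac12 . \tag{4}
$$

The next lemma says that a direction can be poorly excited only if its spectrum is concentrated.

**Lemma 3.** *Assume A2). Let $L\ge1$, $1\le s\le2p$ and $N\ge\max\{2p,\ 6sL(L+2\log(8p))\}$. On $\mathcal E$, outside an event of probability at most $e^{-N/(6L)}$, every $v$ with $\|v\|\le1$, $\|v\|_0\le s$ and $\|v\|_\Sigma^2\le e^{-L}$ satisfies*
$$
\int\log(1+e^LW_v)\,d\mu<h. \tag{5}
$$

*Proof.* Put $t=e^{-L}$. Let $\mathcal V$ be the deterministic set of vectors with $\|v\|\le1$ and $\|v\|_0\le s$ that violate (5). We first prove that
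$$
\mathbb P\big(\mathcal E\cap\{\|v\|_\Sigma^2\le Pt\}\big)\le e^{-N/(3L)}\qquad\text{for each }v\in\mathcal V. \tag{6}
$$

Let $x=[y_1,u_1,\dots,y_N,u_N]^T$. Let $T$ be the deterministic matrix with $(Tx)_k=v^T\varphi_k$ for $p\le k\le N$. Its columns have norm at most one. The matrix $TT^T$ is Toeplitz, with symbol $W_v$ and order $N-p+1\ge N/2$. Cholesky factorization in reversed order gives
$$
I+t^{-1}T^TT=\Psi^T\Psi,
$$
where $\Psi$ is lower triangular with positive diagonal. Put $l_n=\max\{0,\log\Psi_{nn}^2\}$. Since $\Psi_{nn}^2\le1+1/t$, we have $l_n\le2L$. By Lemma 1,
$$
\sum_{n=1}^{2N}l_n\ge\log\det(I+t^{-1}T^TT)=\log\det(I+t^{-1}TT^T)\ge Nh/2. \tag{7}
$$

Triangularity gives $(\Psi x)_n=\Psi_{nn}(x_n-Z_n)$, where $Z_n$ is a linear function of $x_1,\dots,x_{n-1}$. Let $\chi_n$ be the indicator of $\{|x_n-Z_n|\ge\sigma\}$. By A2), its conditional mean given the preceding $\sigma$-algebra is at least $\rho$, whatever the feedback is.

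On the event in (6), $\|\Psi x\|^2=\|x\|^2+N\|v\|_\Sigma^2/t\le2PN$. Hence $\sum_n\chi_n\Psi_{nn}^2\le2PN/\sigma^2$. Jensen's inequality, (2) and (7) give
$$
\sum_n\chi_nl_n\le\sum_n\log(1+\chi_n\Psi_{nn}^2)\le2N\log\Big(1+\frac P{\sigma^2}\Big)=\frac{\rho Nh}4\le\frac\rho2\sum_nl_n. \tag{8}
$$
Put $X_n=\chi_nl_n/(2L)\in[0,1]$ and $a=\rho\sum_nl_n/(2L)$. By (7) and $P\ge4$, we have $a\ge3N/L$. Since $2^{-X_n}\le1-X_n/2$, successive conditioning yields $\mathbb E\,2^{-\sum X_n}\le e^{-a/2}$. Inequality (8) implies $\sum X_n\le a/2$, which has probability at most $2^{a/2}e^{-a/2}\le e^{-a/7}$. This proves (6).

For each set of $s$ coordinates, take a maximal $\sqrt{t/(4s)}$-separated subset of the vectors of $\mathcal V$ supported there. By comparison of volumes, the total number of points is at most
$$
(2p)^s\big(5\sqrt{s/t}\big)^s\le e^{s(L+2\log(8p))}\le e^{N/(6L)}.
$$
By (6), on $\mathcal E$ and outside an event of probability at most $e^{-N/(6L)}$, all these points $v'$ satisfy $\|v'\|_\Sigma>\sqrt{Pt}$.

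On $\mathcal E$ the diagonal entries of $\Sigma$ are at most $P$. So every $v\in\mathcal V$ has such a point $v'$ with $\|v-v'\|_\Sigma\le\sqrt P\|v-v'\|_1\le\sqrt{Pt}/2$. Therefore $\|v\|_\Sigma^2>Pt/4\ge t$ for all $v\in\mathcal V$. $\square$

*Proof of Theorem 1.* Put
$$
s=\min\{2d,2p\},\qquad L=2\sqrt{Ash}+2h,\qquad \alpha=\min\{1/2,\sqrt{h/(As)}\}.
$$
Then $As\alpha+h/\alpha\le L$. Let $v$ be a unit vector with $\|v\|_0\le s$, and let $E=\{W_v\ge e^{-As\alpha}\}$. If $\mu(E)\le\alpha$, then (4) gives $1<1$. So $\mu(E)>\alpha$, and
$$
\int\log(1+e^LW_v)\,d\mu\ge\alpha(L-As\alpha)\ge h .
$$
For $C$ large enough, Lemma 3 applies with exceptional probability at most $\delta$. It gives $\|v\|_\Sigma^2>e^{-L}$ for all such $v$, which proves (i).

Next put
$$
\xi=\frac1N\sum_{k=p}^N\varphi_kw_{k+1},\qquad \nu=\sqrt{\frac{2P\log(4p/\delta)}N}.
$$
By A1), $\exp\{r\sum_k\varphi_k(j)w_{k+1}-\frac{r^2}2\sum_k\varphi_k(j)^2\}$ has mean at most one for each real $r$. Taking $r=\pm\nu/P$ and a union bound over $j$, we get
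$$
\mathbb P(\mathcal E\cap\{\|\xi\|_\infty>\nu\})\le\delta. \tag{9}
$$
For every vector $\Delta$,
$$
J(\theta+\Delta)-J(\theta)=N\big(\|\Delta\|_\Sigma^2-2\xi^T\Delta\big). \tag{10}
$$
With $\Delta=\hat\theta-\theta$ this gives $e^{-L}\|\Delta\|^2\le2\nu\|\Delta\|_1\le2\nu\sqrt{2d}\,\|\Delta\|$. Thus
$$
\|\Delta\|^2\le16dPe^{2L}\log(4p/\delta)/N.
$$
Since $16dPe^{2L}\le e^{C\Gamma}$, statement (ii) follows. Under the hypotheses of (iii), $\|\Delta\|<\beta/2$, so $\hat S=S$. $\square$

### B. Optimality of the Exponent

By a *Gaussian linear loop* we mean system (1) started from rest, with all $w_k,w_k'$, $k\ge1$, independent and standard normal, and with $u^0$ a causal linear time-invariant function of $y$. Such a loop satisfies A1), and A2) with $\sigma=\rho=1/2$. Hence $h$ has order $\log P$, and $\Gamma$ has order $\sqrt{d\log P}$ when $\log P\le d$.

**Theorem 2.** *There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, $10\le\log P\le d$, $p\ge16d$ and $N\ge2p$. There is a controller, depending only on $d$ and $P$, whose Gaussian linear loops satisfy the statements below. The estimators may be randomized and may know the controller.*

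*(i) For every estimator $\hat\theta$ there is a $\theta$ satisfying A3) such that*
$$
\mathbb P\Big(\mathcal E\cap\Big\{\|\hat\theta-\theta\|^2\ge e^{c\sqrt{d\log P}}\,\frac{\log p}N\Big\}\Big)\ge\frac13 .
$$

*(ii) Suppose $\beta\le1/(d\sqrt P)$ and $N\le\beta^{-2}e^{c\sqrt{d\log P}}$. For every estimator $\hat S$ there is a $\theta$ satisfying A3), A4) and $\|\theta\|_1\le2$ such that $\mathbb P(\mathcal E\cap\{\hat S\ne S\})\ge1/3$.*

The proof uses a controller that rejects disturbances in a frequency band, and plant perturbations concentrated in that band.

Let $0<\alpha\le1/2$ and $g\ge1$. Let $H$ be the outer function in the unit disk with $H(0)>0$ and
$$
|H(e^{\mathrm i\omega})|=\begin{cases}e^{-g(1-\alpha)/\alpha},&|\omega|\le\pi\alpha,\\ e^g,&\text{otherwise.}\end{cases}
$$
Both $H$ and $1/H$ are bounded and analytic, with real Taylor coefficients. Also $H(0)=1$, because $\int\log|H|\,d\mu=0$. With $z$ the backward shift, consider the loop
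$$
y_k=a(z)y_k+u_{k-1}+w_k,\qquad u_k^0=-\frac{1/H(z)-1}z\,y_k, \tag{11}
$$
where $a(z)=a_1z+\dots+a_pz^p$.

**Lemma 4.** *If $\|aH\|_\infty\le1/2$, then for every polynomial $Q$ and every $k$,*
$$
\mathbb E(Q(z)y_k)^2\le8\|QH\|_\infty^2,\qquad \mathbb E(y_k^2+u_k^2)\le16e^{2g}.
$$

*Proof.* The variables $\varepsilon_k=w_k+w_{k-1}'$ are independent and centered, with variance at most 2. Solving (11) gives
$$
y_k=\frac H{1-aH}\,\varepsilon_k,\qquad u_{k-1}^0=\frac{H-1}{1-aH}\,\varepsilon_k.
$$
Since $|1-aH|\ge1/2$ in the disk, the first bound follows. Moreover,
$$
\mathbb Eu_k^2\le1+8\int|H-1|^2d\mu=1+8\Big(\int|H|^2d\mu-1\Big)\le8e^{2g}.
$$
Together with the first bound for $Q=1$, this proves the second. $\square$

For integers $M\ge6$ and $n\ge1$, define the window
$$
f(\omega)=\sum_{|j|\le n(M-1)}f_je^{\mathrm ij\omega}=f(0)\Big(\frac{\sin(M\omega/2)}{M\sin(\omega/2)}\Big)^{2n},
$$
normalized so that $f_0=1$. The function and its coefficients are nonnegative. Therefore
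$$
0\le f_j\le1,\qquad 0\le f\le2nM,\qquad f(\omega)\le2nM\,9^{-n}\ \text{ for }3\pi/M\le|\omega|\le\pi. \tag{12}
$$

*Proof of Theorem 2.* Choose
$$
g=\max\{1,(\log P)/36\},\quad M=\lfloor\sqrt{d/g}\rfloor,\quad n=\lfloor\sqrt{dg}/4\rfloor,\quad \alpha=3/M.
$$
For $d\ge36$ we have $M\ge6$, $2nM\le d/2$ and $1600e^{2g}\le P$. By Lemma 4 and Markov's inequality, $\mathbb P(\mathcal E^c)\le1/100$ whenever $\|aH\|_\infty\le1/2$.

We also have $gM/6\ge\frac5{36}\sqrt{dg}$ and $n\log9-g\ge\frac13\sqrt{dg}-2$. So for $d\ge d_0$, (12) gives
$$
\|fH\|_\infty\le\frac d2\max\{e^{-gM/6},\,e^g9^{-n}\}\le\kappa:=e^{-\sqrt{dg}/8}. \tag{13}
$$

Let $\mathbb P_a$ be the law of the data in (11). The conditional law of each input does not depend on $a$. If $\|aH\|_\infty\le1/2$, the chain rule for relative entropy and Lemma 4 give
$$
\mathrm{KL}(\mathbb P_a\|\mathbb P_{a'})=\frac12\sum_{k=2}^{N+1}\mathbb E_a\big((a-a')(z)y_k\big)^2\le4N\|(a-a')H\|_\infty^2. \tag{14}
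$$
Put $q=\lfloor p/d\rfloor\ge16$ and $Q_i(z)=\sum_jf_jz^{(i-1)d+nM+j}$ for $1\le i\le q$. These polynomials occupy disjoint blocks of at most $d/2$ lags in $\{1,\dots,p\}$.

(i) Consider the plants $a=\gamma Q_i$, where $\gamma^2=\log q/(16N\kappa^2)$. They satisfy A3), and $\|aH\|_\infty\le\gamma\kappa\le1/4$. By (14), each has relative entropy at most $\frac14\log q$ from $\mathbb P_0$. By Fano's inequality [20], any rule for choosing among them errs, for some $i$, with probability at least
$$
1-\frac{\frac14\log q+\log2}{\log q}\ge\frac12.
$$
The parameter vectors are at least $\sqrt2\gamma$ apart. So for some $i$, with probability at least $1/2$,
$$
\|\hat\theta-\theta\|^2\ge\frac{\gamma^2}2=e^{\sqrt{dg}/4}\,\frac{\log q}{32N}.
$$
The claim follows from $\log p\le2\log q\log d$, $g\ge(\log P)/36$ and $\mathbb P(\mathcal E^c)\le1/100$.

(ii) Let $a$ have coefficient $\beta$ at every lag of the block of $Q_1$ except the central one, and zero elsewhere. Let $a'=a+\beta Q_1$. Both plants satisfy A3), A4) and $\|\theta\|_1\le2$, and their supports differ. Both $\|aH\|_\infty$ and $\|a'H\|_\infty$ are at most $d\beta e^g\le1/2$.

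By (14), their relative entropy is at most $4N\beta^2\kappa^2$. This is at most $1/8$ for small $c$ and large $d_0$. By Pinsker's inequality the total variation distance is at most $1/4$. Hence $\hat S$ is wrong with probability at least $3/8$ for one of the two plants, and $3/8-1/100>1/3$. $\square$

### C. Set and Parameter Convergence in Polynomial Time

**Theorem 3.** *Assume A1)–A4), $\|\theta\|_1\le B$ and $\ell^3\le dh$. For a sufficiently large absolute constant $C_0$, run Algorithm 2 with*
$$
L=C_0\big(\sqrt{dh\ell^3}+h\big),\qquad t=e^{-L},\qquad m=\lceil2dh/L\rceil .
$$
*Suppose that*
$$
N\ge\max\big\{12pL(L+2\log(8p)),\ e^{7L}\beta^{-2}\log(4p/\delta)\big\}.
$$
*Then on $\mathcal E$, outside an event of probability at most $4\delta$, the output satisfies (3) and $\hat S=S$.*

For fixed $h$ and $R$ polynomial in $d$, the exponent is $O(\sqrt d\log^{3/2}d)$, independently of $p$. In the remaining case $\ell^3>dh$ we have $dh<\sqrt{dh\ell^3}$, and thresholded LASSO already recovers $S$ with an exponent $O(L)$, by Proposition 1(i) below.

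We first turn Lemma 3 into properties of $K$ and $G$.

**Lemma 5.** *Let $L\ge4h$, $t=e^{-L}$ and $\eta=2h/L$. Suppose the conclusion of Lemma 3 holds with $s=2p$. Then:*

*(a) If $\|x\|\le1$ and $\|x\|_\Sigma^2\le t$, then $\|x\|_\infty^2\le4\eta$.*

*(b) $\|Ke_j\|^2\le4\eta$ and $|K_{ij}|\le4\eta$ for $1\le i,j\le2p$.*

*(c) If $\|v\|_0\le r$ and $t^{1/4}\le\frac12e^{-Ar\eta/2}$, then $v^TGv\ge\frac14e^{-Ar\eta}\|v\|^2$.*

*Proof.* For $x$ as in (a), put $E_x=\{W_x>\sqrt t\}$. By (5), $\mu(E_x)<\eta$. Each entry of $x$ is a Fourier coefficient of a polynomial bounded by $\sqrt{W_x}$. Using the Cauchy–Schwarz inequality on $E_x$ and $\sqrt t\le2/L\le\eta$, we get
$$
\|x\|_\infty\le\int\sqrt{W_x}\,d\mu\le\sqrt\eta+t^{1/4}\le2\sqrt\eta .
$$
This proves (a).

The vector $x=Ke_j/\sqrt{K_{jj}}$ satisfies $\|x\|^2+\|x\|_\Sigma^2/t=1$ and $x(j)^2=K_{jj}$. So $K_{jj}\le4\eta$ by (a). Statement (b) follows because $0\preceq K\preceq I$.

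For (c), take $\|v\|=1$ and $x=Kv$. Then $\|x\|\le1$ and $\|x\|_\Sigma^2\le t$. By (4) and Minkowski's inequality,
$$
e^{-Ar\eta/2}\le\Big(\int_{E_x^c}W_v\,d\mu\Big)^{1/2}\le\|v-x\|+t^{1/4}=\|Gv\|+t^{1/4}.
$$
Finally, $v^TGv\ge\|Gv\|^2$. $\square$

*Proof of Theorem 3.* Put $\eta=2h/L$, so that $m=\lceil\eta d\rceil$. The constants $C$ below do not depend on $C_0$. For large $C_0$, the definition of $L$ and the assumption $\ell^3\le dh$ give $\eta\le1/2$ and
$$
m\ell^3\le3L/C_0,\qquad t^{1/4}\le\tfrac12e^{-Ad\eta/2},\qquad t\le2^{-\ell-3},\qquad 32PR^2\le e^L. \tag{15}
$$

Fix data in $\mathcal E$ for which $\|\xi\|_\infty\le\nu$ and the conclusions of Theorem 1 and Lemma 5 hold. This excludes probability at most $3\delta$. By (10), (15) and the bound on $N$,
$$
\|\tilde\theta-\theta\|_\Sigma^2\le4B\nu\le\beta^2t^3.
$$
Since $G^2\preceq\Sigma/t$, we obtain
$$
\|\zeta-G\theta\|\le\beta t. \tag{16}
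$$
Every row of $K$ has norm at most one. So does the auxiliary row, because $\|\zeta\|\le B$. Hence every index has at most $16R^2$ neighbors, and $|U_0|\le16R^2$. Throughout a trial,
$$
|U|+1\le(16R^2+32m+1)(17R^2)^{2\ell}\le e^{C\ell^2}. \tag{17}
$$
We show in four steps that a trial finds a support containing $S$ with probability at least $e^{-L}$.

*Step 1: few balls cover $S$.* Let $j\in S\setminus U_0$. By (16), $|(G\theta)(j)|\le\beta/2$, so $|(K\theta)(j)|\ge|\theta(j)|/2$. The indices that are not neighbors of $j$ contribute at most $B/(4R)\le|\theta(j)|/4$ to this entry. By Lemma 5(b),
$$
4\eta\sum_{i\text{ a neighbor of }j}|\theta(i)|\ge|\theta(j)|/4 .
$$
So either $j$ has a neighbor $i$ with $|\theta(i)|\ge2|\theta(j)|$, or $j$ has at least $1/(32\eta)$ neighbors in $S$. Call an index *crowded* if it has the latter property. Magnitudes can double at most $\log_2R$ times. Thus every element of $S$ is within distance $\log_2R$ of $U_0$ or of a crowded index.

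Choose a maximal family of crowded indices whose sets of neighbors in $S$ are pairwise disjoint. It has at most $32\eta d\le32m$ members. Every crowded index is within distance 2 of a member. We can therefore partition $S$ into cells $S_0,S_1,\dots,S_q$ with $q\le\min\{32m,d\}$. Here $S_0\subset\mathcal B(U_0,\ell)$ may be empty, and each other cell is nonempty with diameter at most $2\ell$.

*Step 2: every subset of $S$ has an outgoing link of controlled weight.* For nonempty $D\subset S$, put
$$
\kappa(D)=\max\{|K_{ij}|:\ j\in D,\ i\in(S\setminus D)\cup\{0\}\}.
$$
Since $G=I-K$, (16) gives
$$
\theta_D^TG\theta_D=\theta_D^T\zeta+\theta_D^TK\theta_{S\setminus D}+\theta_D^T(G\theta-\zeta)\le2B^2\kappa(D)+\beta t\|\theta_D\|.
$$
Divide by $\|\theta_D\|^2\ge\beta^2$ and apply Lemma 5(c). This yields $\frac14e^{-A\eta|D|}\le2R^2\kappa(D)+t$. By (15),
$$
\kappa(D)\ge\frac{e^{-A\eta|D|}}{16R^2}. \tag{18}
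$$

*Step 3: part (a) can reach all the cells.* Adjoin the index $0$ to $S_0$, and regard each cell as a group. When $r\ge1$ groups do not contain $0$, the smallest of them, $D$, has at most $d/r$ elements. Merge it with another group along a pair attaining $\kappa(D)$, and call this weight $\kappa_r$. After $q$ merges the chosen pairs form a spanning tree on the cells. By (18),
$$
\sum_{r=1}^q\log(1/\kappa_r)\le Am(1+\log d)+32m\log(16R^2)\le Cm\ell. \tag{19}
$$

Root the tree at $S_0$ and list its edges with parents before children. Consider an edge $(i,j)$ of weight $\kappa_r$, with $i$ in the parent cell and $j$ in the child cell. Suppose the parent cell is already contained in $U\cup\{0\}$, as $S_0$ is initially. By symmetry of $K$ when $i\neq0$, the entry $j$ of row $i$ has magnitude $\kappa_r$. Its rank in that row is therefore at most $\kappa_r^{-2}$.

The next draw selects $(i,j)$ with probability at least $\kappa_r^4/(2|U|+2)$. If it does, the whole child cell is added to $U$. Multiplying over the edges and using (17) and (19), part (a) ends with $S\subset U$ with probability at least $e^{-Cm\ell^2}$.

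*Step 4: part (b) can halve the error in every round.* Suppose that $S\subset U$ and $\|\theta-\vartheta_i\|\le r_i:=B2^{-i}$. The latter holds for $i=0$. The vector $v=\theta-\vartheta_i$ is supported in $U$, and $\|v\|_1\le\sqrt{2d}\,r_i$. It is therefore the mean of some distribution on $\{\pm\sqrt{2d}\,r_ie_j:j\in U\}$. If $\psi$ is the average of $512m$ independent samples from that distribution, Lemma 5(b) gives
$$
\mathbb E\|K(\psi-v)\|^2\le\frac{2dr_i^2\cdot4\eta}{512m}\le\frac{r_i^2}{64}.
$$
So at least one sequence of $512m$ draws gives $\|K(\psi_i-v)\|\le r_i/8$. The algorithm draws that sequence with probability $(2|U|)^{-512m}$. If it does, then by (15) and (16),
$$
\|\zeta+K(\vartheta_i+\psi_i)-\theta\|=\|(\zeta-G\theta)+K(\psi_i-v)\|\le r_i/4 .
$$
Restriction to $U$ does not increase the distance to $\theta$. Keeping the $d$ largest entries at most doubles it. Hence $\|\theta-\vartheta_{i+1}\|\le r_{i+1}$.

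By (17), all $\ell$ rounds succeed with probability at least $e^{-Cm\ell^3}$. In that case $\|\theta-\vartheta_\ell\|\le B2^{-\ell}<\beta$, so the support of $\vartheta_\ell$ contains $S$.

Combining Steps 3 and 4 with (15), a trial succeeds with probability at least $e^{-Cm\ell^3}\ge e^{-L}$ when $C_0$ is large. All $N$ trials fail with probability at most $\exp(-Ne^{-L})\le\delta$. If one succeeds, then $J(\hat\theta)\le J(\theta)$ and $\|\hat\theta\|_0\le d$. Parts (ii) and (iii) of Theorem 1 complete the proof. $\square$

### D. Comparison with Excitation Conditions and LASSO

The conditions in [1]–[3] involve the smallest eigenvalue of the full information matrix. Take $a=0$ in (11), so that the plant is $y_{k+1}=u_k+w_{k+1}$. For large $p$, use the construction leading to (13) with $g=1$ and with $p$ in place of $d$. Lemma 4 gives
$$
\mathbb E\,\lambda_{\min}(N\Sigma)\le8Ne^{-\sqrt p/4}.
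$$
Guarantees based on this eigenvalue therefore say nothing before $N$ reaches $e^{c\sqrt p}$. Theorem 1 applies to the same loop with $N=O(p)$.

We next consider LASSO, by which we mean any minimizer $\hat\theta_\lambda$ of $J(\vartheta)+\lambda\|\vartheta\|_1$. It also needs no excitation condition, but its exponent is linear in $d$.

**Proposition 1.** *(i) Assume A1)–A3). Put $L=129dh$ and $\lambda=4N\nu$, with $\nu$ as in (9). Suppose $N\ge12pL(L+2\log(8p))+6L\log(1/\delta)$. Then on $\mathcal E$, outside an event of probability at most $2\delta$,*
$$
\|\hat\theta_\lambda-\theta\|\le6\sqrt d\,e^{L}\nu.
$$

*(ii) For all sufficiently large $d$ and all $p\ge50d^2$, there is a Gaussian linear loop with the following properties. It satisfies A3), A4) with $\beta=1/(6d)$, $\|\theta\|_1\le2$ and $\mathbb E(y_k^2+u_k^2)\le16e^2$. If $2p\le N\le e^{d/20}$, then with probability at least $1-e^{-d/100}$, every LASSO solution for every $\lambda\ge1$ assigns a nonpositive value to some positive coefficient of $\theta$.*

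*Proof.* (i) We use the standard cone argument of [21]. With $\Delta=\hat\theta_\lambda-\theta$, (9) and (10) give
$$
\|\Delta\|_\Sigma^2\le6\nu\|\Delta_S\|_1-2\nu\|\Delta_{S^c}\|_1 .
$$
Hence $\|\Delta\|_1\le4\sqrt d\|\Delta\|$. If $\Delta\ne0$, then $x=\Delta/\|\Delta\|$ satisfies $\|x\|_\infty^2\ge\|x\|_1^{-2}\ge1/(16d)>8h/L$. By Lemmas 3 and 5(a), $\|x\|_\Sigma^2>e^{-L}$. Thus $e^{-L}\|\Delta\|^2\le6\nu\sqrt d\|\Delta\|$.

(ii) Put $n=\lfloor d/2\rfloor-1$. Use (11) with $g=1$ and $\alpha=7/n$. Set $a_i=1/(6d)$ for $|i-100n^2|\le n$, and $a_i=0$ otherwise. Then $\|aH\|_\infty\le e/6<1/2$, so Lemma 4 applies.

Let $f$ be the window in (12) with this $n$ and $M=100n$. Put $\epsilon_0=200n^29^{-n}$. For large $n$ and $|j|\le n$,
$$
f_j=\int f(\omega)\cos(j\omega)\,d\mu\ge(1-\epsilon_0)\cos(3\pi/100)-\epsilon_0\ge0.99 .
$$
Let $\tau=10/n$ and $s_j=(\sin(\tau j)/(\tau j))^2$, with $s_0=1$. These are the Fourier coefficients of $s(\omega)=\frac\pi\tau\max\{0,1-|\omega|/(2\tau)\}$. Thus
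$$
\sum_js_j=\frac\pi\tau,\qquad \sum_{|j|>n}s_j\le\frac2{\tau^2n}\le0.07\,\frac\pi\tau.
$$
The nonnegative numbers $v_j=s_jf_j$ therefore satisfy
$$
\sum_{|j|\le n}v_j-\sum_{|j|>n}v_j\ge0.85\,\pi/\tau\ge1. \tag{20}
$$
Their Fourier series is the convolution $s*f$. It is at most $n$ everywhere, and at most $\epsilon_0$ for $|\omega|>\pi\alpha$. So $Q(z)=\sum_jv_jz^{100n^2+j}$ satisfies, for large $n$,
$$
\|QH\|_\infty\le\max\{ne^{1-n/7},\,e\epsilon_0\}\le e^{-n/8}.
$$

Let $v\in\mathbb R^{2p}$ hold the coefficients of $Q$ in its first $p$ entries and zeros elsewhere. Suppose that some $\hat\theta_\lambda$ with $\lambda\ge1$ is positive at every lag where $a_i>0$. The one-sided derivative of the objective in the direction $-v$ must be nonnegative. Using (20), the Cauchy–Schwarz inequality and $J(\hat\theta_\lambda)\le J(0)$, we obtain
$$
1\le\lambda\le2\Big(\sum_{k=p}^N(v^T\varphi_k)^2\Big)^{1/2}\Big(\sum_{k=p}^Ny_{k+1}^2\Big)^{1/2}.
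$$
The right side does not depend on $\lambda$. By Lemma 4, its mean is at most $16eNe^{-n/8}$, which is at most $e^{-d/100}$ for large $d$. Markov's inequality finishes the proof. $\square$

Table I summarizes the comparison.

**Table I.** Worst-case factor in the sample size caused by feedback, for fixed $h$.

| Method | Factor | Polynomial time |
|---|---|---|
| Guarantees based on $\lambda_{\min}$ | $e^{\Omega(\sqrt p)}$ | yes |
| LASSO | $e^{\Theta(d)}$ | yes |
| Algorithm 2 | $e^{O(\sqrt d\,\ell^{3/2})}$ | yes |
| Algorithm 1 | $e^{O(\sqrt d)}$ | no |
| Lower bound for all estimators | $e^{\Omega(\sqrt d)}$ | not applicable |

## IV. Application to Adaptive Control with Diminishing Excitation

In adaptive control the dither is usually made to decay, so that it does not affect the long-run cost. Theorem 1 permits this, because $h$ depends only logarithmically on $\sigma$. It also lets the number of candidate parameters grow linearly with $N$.

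Consider a fixed ARX plant of finite but unknown orders. Let $w_k'=\gamma_kw_k''$, where $\gamma_k>0$ is $\mathcal G_k$-measurable. Assume that A1) and A2) hold for all $k$, with $w_k''$ in place of $w_k'$. At time $N$, run Algorithm 1 with $p=\lfloor N/2\rfloor$, $d=\lceil\log N\rceil$ and $\beta=N^{-1/4}$.

**Proposition 2.** *There is an absolute constant $c>0$ such that, almost surely on the event*
$$
\limsup_{N\to\infty}\frac1N\sum_{k=1}^N(y_k^2+u_k^2)<\infty,\qquad \liminf_{k\to\infty}k^{c\rho}\gamma_k>0, \tag{21}
$$
*we have $\|\hat\theta-\theta\|=O(N^{-1/3})$, and $\hat S=S$ for all sufficiently large $N$.*

*Proof.* For an integer $P\ge4$, let $\Omega_P$ be the event that $\mathcal E$ holds for every $N$ and $\gamma_k\ge k^{-c\rho}/P$ for every $k$. The event (21) is the union of the $\Omega_P$.

Fix $P$. Keep the random variables $u_k^0,w_k,w_k''$, replace $\gamma_k$ by $\max\{\gamma_k,k^{-c\rho}/P\}$, and generate new signals from (1). They equal the original signals on $\Omega_P$. Up to time $N$ they satisfy A2) with $\sigma N^{-c\rho}/P$ in place of $\sigma$. Hence
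$$
h=(16c+o(1))\log N,\qquad \Gamma=(4\sqrt c+16c+o(1))\log N.
$$
For small $c$, we have $e^{C\Gamma}\le N^{1/4}$ for all large $N$. Assumptions A3) and A4) also hold for all large $N$. Apply Theorem 1 with $\delta=N^{-2}$ and then the Borel–Cantelli lemma. $\square$

**Remark 3.** The self-tuning regulator considered in [1] uses $\gamma_k=r_{k-1}^{-\bar\varepsilon/2}$, where $r_k$ is one plus the cumulative energy of its regressors. The stability theorem of Guo and Chen [22] gives bounded average power, and hence $r_k=O(k)$. So (21) holds when $\bar\varepsilon\le2c\rho$. Under A1) and A2), stability is the only property of that regulator needed for set convergence.

## V. Concluding Remarks

Under arbitrary feedback with a dither and average power at most $P$, the worst-case squared error for a $d$-sparse ARX system is $e^{\Theta(\sqrt{d\log P})}(\log p)/N$, in the range covered by Theorems 1 and 2. The same exponential factor governs recovery of the zero set. A polynomial-time algorithm nearly attains it, and LASSO does not.

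Several questions remain. The constants in the upper and lower exponents do not match. Algorithm 2 loses a factor $\ell^{3/2}$ in the exponent, needs the bounds $\beta$ and $B$, and has constants too large for practical use. The sharp law for multivariable systems and for colored noise is also left open.

## References

[1] W. Zhao, G. Yin and E.-W. Bai, "Sparse system identification for stochastic feedback control systems," arXiv:1909.00972, 2019.

[2] Z. Wang and X. Zhu, "An efficient sparse identification algorithm for stochastic systems with general observation sequences," arXiv:2404.00199, 2024.

[3] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, pp. 154–166, 1982.

[4] T. L. Lai and C. Z. Wei, "On the concept of excitation in least squares identification and adaptive control," *Stochastics*, vol. 16, pp. 227–254, 1986.

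[5] H.-F. Chen and L. Guo, *Identification and Stochastic Adaptive Control*. Birkhäuser, 1991.

[6] Z. Liu, "Control and identification in least-squares self-tuning regulation with unknown input gain," arXiv:2609.11831, 2026.

[7] S. Basu and G. Michailidis, "Regularized estimation in sparse high-dimensional time series models," *Ann. Statist.*, vol. 43, pp. 1535–1567, 2015.

[8] S. Fattahi, N. Matni and S. Sojoudi, "Learning sparse dynamical systems from a single sample trajectory," arXiv:1904.09396, 2019.

[9] I. Ziemann, A. Tsiamis, B. Lee, Y. Jedra, N. Matni and G. J. Pappas, "A tutorial on the non-asymptotic theory of system identification," arXiv:2309.03873, 2023.

[10] A. Tsiamis and G. J. Pappas, "Linear systems can be hard to learn," *Proc. IEEE Conf. Decision and Control*, 2021.

[11] N. C. Martins and M. A. Dahleh, "Feedback control in the presence of noisy channels: 'Bode-like' fundamental limitations of performance," *IEEE Trans. Automat. Control*, vol. 53, pp. 1604–1615, 2008.

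[12] F. Nazarov, "Complete version of Turán's lemma for trigonometric polynomials on the unit circumference," in *Complex Analysis, Operators, and Related Topics*, Oper. Theory Adv. Appl., vol. 113. Birkhäuser, 2000, pp. 239–246.

[13] A. Borichev, M. Sodin and B. Weiss, "Spectra of stationary processes on $\mathbb Z$," arXiv:1701.03407, 2017.

[14] D. Slepian, "Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: The discrete case," *Bell Syst. Tech. J.*, vol. 57, pp. 1371–1430, 1978.

[15] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.*, vol. 49, pp. 906–931, 1989.

[16] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[17] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 27, pp. 265–274, 2009.

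[18] J. Kelner, F. Koehler, R. Meka and D. Rohatgi, "Feature adaptation for sparse linear regression," arXiv:2305.16892, 2023.

[19] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*, 2nd ed. Chelsea, 1984.

[20] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[21] P. J. Bickel, Y. Ritov and A. B. Tsybakov, "Simultaneous analysis of Lasso and Dantzig selector," *Ann. Statist.*, vol. 37, pp. 1705–1732, 2009.

[22] L. Guo and H.-F. Chen, "The Åström–Wittenmark self-tuning regulator revisited and ELS-based adaptive trackers," *IEEE Trans. Automat. Control*, vol. 36, pp. 802–812, 1991.
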